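\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newcommand{\C}{{\mathcal{C}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Gs}{{G_{\mathrm{sum}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\sloppy

\title{On the Gain of Coding Across Broadcast Packet Erasure Subchannels With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be gained by coding across independent memoryless broadcast packet erasure subchannels with feedback, as the number $K$ of destinations grows. Messages are private and the destinations know the erasure patterns. The largest ratio of joint to separate coding rates is $\ln K+O(\ln\ln K)$. It is $(1+o(1))\ln K/\ln\ln K$ when each subchannel has spatially independent or symmetric erasures. For large $K$, two subchannels with arbitrarily small sum capacities can together carry almost two packets per slot. Symmetric subchannels give no gain exactly when their reception profiles are proportional. Finally, with $K$ unrestricted, we characterize the sum capacities of all subsets of the subchannels: up to a common scale factor and an arbitrarily small error, they are exactly the nonnegative totally balanced games.
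\end{abstract}

\section{Introduction}\label{sec:intro}

In a multiple input broadcast packet erasure channel (PEC), a source reaches $K$ destinations through $M$ parallel subchannels, such as frequency bands. In every slot, each subchannel delivers one packet to a random set of destinations. Feedback tells the source who has overheard which packet, so that one coded retransmission can serve several destinations.

A retransmission need not use the subchannel that carried the original packets. Geng \emph{et al.} \cite{Geng} showed that this freedom increases the sum capacity. Their example has two destinations, one subchannel with independent erasures and one with identical erasures. Their formulas give a gain below $12/11$ in the parameter range they solve. We ask how large the gain can be, and more generally what the capacities of the parts of a channel say about the capacity of the whole.

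\subsection{Existing Work}

Without feedback, separate coding on the subchannels is optimal \cite{DH05}. With feedback, the capacity region of one subchannel was found for $K=2$ in \cite{GT09}, and for $K=3$ and for symmetric erasures in \cite{Wang12,Gat13}. For independent and identically distributed erasures, it is within a logarithmic factor of the cut-set bound \cite{KV}. A harmonic factor of the same origin appears in broadcast channels with delayed state information \cite{MAT}.

For several subchannels, Wang and Han \cite{WH14} found the capacity region for $K=2$, and \cite{Geng} gives an outer bound for every $K$. Li, Tuninetti and Devroye \cite{LTD} obtained a similar outer bound for layered erasure channels, along with two-user schemes that code across layers. To our knowledge, the largest gain over separate coding has not been determined.

Strong failures of additivity are known for other notions of capacity. Two channels of zero quantum capacity can have positive joint quantum capacity \cite{SY}. For the zero-error capacity of sums of channels, any monotone family of subsets can be made much better than all other subsets \cite{AL}. Totally balanced games were identified with markets by Shapley and Shubik \cite{SS}.

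\subsection{Our Contribution}

In the model of Section~\ref{sec:model}, we prove the following. The converses hold for arbitrary codes.

\begin{enumerate}
\item The largest gain with $K$ destinations and any number of subchannels is $\ln K+O(\ln\ln K)$.

\item If each subchannel is spatially independent or symmetric, the largest gain is $(1+o(1))\ln K/\ln\ln K$. The $K$-destination version of the example in \cite{Geng} attains it.

\item For large $K$, two subchannels can each have sum capacity near $0$ and jointly have sum capacity near $2$, the value for two noiseless subchannels.

\item For symmetric subchannels, separate coding is optimal if and only if the reception profiles are proportional.

\item Time sharing makes the sum capacity a totally balanced function of the set of available subchannels. Conversely, with enough destinations, every nonnegative totally balanced function can be approximated up to scale. Thus time sharing accounts for every homogeneous linear inequality among these sum capacities that holds for all channels.
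\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} defines the channel and the gain. Section~\ref{sec:tools} gives the outer and inner bounds used throughout and settles when symmetric subchannels are separable. We bound the gain in Section~\ref{sec:upper} and construct matching channels in Section~\ref{sec:tight}. Section~\ref{sec:games} treats subsets of subchannels, and Section~\ref{sec:conclusion} closes with open questions.

\section{System Model}\label{sec:model}

\subsection{Multiple Input Broadcast PECs With Feedback}

Write $[K]=\{1,\dots,K\}$ and $H_n=\sum_{j=1}^n 1/j$. A packet is an element of a fixed finite field $GF(q)$, and rates are in packets per slot. In each slot, the packet on subchannel $m\in[M]$ is received by a random \emph{reception set} $T_m\subseteq[K]$ and is erased elsewhere. Reception sets are independent over slots and subchannels, and their laws do not change with time.

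The source has an independent message for each destination. It learns the reception sets after every slot. As in \cite{LTD}, the destinations know all reception sets when they decode. We require vanishing average error probability, so shared randomness does not change the capacity region and we use it freely.

For $B\subseteq[K]$ let
\[
p_m(B)\triangleq\Pr(T_m\cap B\neq\emptyset).
\]
A subchannel is \emph{trivial} if $p_m([K])=0$. It is \emph{spatially independent} if the events $\{k\in T_m\}$ are independent, with possibly different probabilities. It is \emph{symmetric} if the law of $T_m$ is invariant under permutations of $[K]$. We then write $p_m(j)$ for $p_m(B)$ with $|B|=j$, and call this function the \emph{profile}. A profile is nondecreasing and concave, with $p_m(0)=0$.

\subsection{The Gain of Coding Across Subchannels}

Let $\C$ be the capacity region, and $\C_m$ that of subchannel $m$ alone. For $w\in\mathbb{R}_+^K$, let $h(w)$ and $h_m(w)$ be the maxima of $\sum_k w_kR_k$ over these regions. The \emph{gain} $G$ is the least number with $\C\subseteq G\cdot(\C_1+\dots+\C_M)$. Since the regions are compact, convex and closed under lowering rates, $G$ is also the least number with
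\[
h(w)\le G\sum_m h_m(w)\quad\text{for all }w\in\mathbb{R}_+^K.
\]

For $J\subseteq[M]$, let $C(J)$ be the sum capacity when only the subchannels in $J$ are available, and let $C_m=C(\{m\})$. If some subchannel is nontrivial, then
\[
\Gs\triangleq \frac{C([M])}{C_1+\dots+C_M}\le G.
\]
We prove upper bounds for $G$ and lower bounds for $\Gs$, so both apply to either measure.

\section{Outer and Inner Bounds For Multiple Input PECs With Feedback}\label{sec:tools}

Our converses start from Theorem 1 of \cite{Geng}.

\begin{lemma}[\cite{Geng}]\label{lem:outer}
Order the destinations arbitrarily, and let $P_k$ consist of $k$ and its predecessors. For every $R\in\C$ there are $\alpha_{mk}\ge0$ with $\sum_k\alpha_{mk}\le1$ for each $m$ and
\[
R_k\le\sum_m\alpha_{mk}\,p_m(P_k)\quad\text{for each }k.
\]
\end{lemma}

We recall the proof to confirm that it allows the destinations to know the reception sets.

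\begin{IEEEproof}
Assume $P_k=[k]$. Index the $nM$ transmissions of an $n$-slot code by $u$, slot by slot. Let $X_u$ be the packet and $m(u)$ its subchannel. Let $F_{k,u}$ consist of the messages of destinations $1,\dots,k$, their outputs before $u$, and all reception sets before $u$. Put
\[
\Delta_{k,u}=\mathsf{H}(X_u|F_{k-1,u})-\mathsf{H}(X_u|F_{k,u}),
\]
with entropy in base $q$. Then $\Delta_{k,u}\ge0$ and $\sum_k\Delta_{k,u}\le1$. Give destination $k$ the messages and outputs of its predecessors. The reception set of $u$ is independent of $X_u$, the messages and the past. Fano's inequality and the chain rule therefore give
\[
nR_k\le\sum_u p_{m(u)}([k])\Delta_{k,u}+o(n).
\]
Average $\Delta_{k,u}$ over the uses of each subchannel and pass to a convergent subsequence.
\end{IEEEproof}

Ordering the destinations by decreasing weight gives the form used in \cite{LTD}:
\begin{equation}\label{eq:weighted}
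h(w)\le\sum_m\max_{\theta>0}\ \theta\,p_m(\{k:w_k\ge\theta\}).
\end{equation}

For the inner bound, arrange the destinations in an $L_1\times L_2$ array, so $K=L_1L_2$. A \emph{row subchannel} delivers each packet to a random set of whole rows, whose law is invariant under permutations of the rows. Its profile $p_m(j)$ is the probability of reaching at least one of $j$ given rows. \emph{Column subchannels} are defined in the same way. Symmetric subchannels are row subchannels with $L_2=1$.

A \emph{schedule} is a sequence $m_1,m_2,\dots$ of row or column subchannels. For $t\ge0$ let
\[
f_t^{\mathrm{row}}=\frac1{L_1}\sum_{j=1}^{L_1}\ \prod_{s\le t:\ m_s\text{ row}}\bigl(1-p_{m_s}(j)\bigr),
\]
and define $f_t^{\mathrm{col}}$ likewise. The \emph{load} of the schedule on subchannel $m$ is
\begin{equation}\label{eq:load}
z_m\triangleq\sum_{t\ge0:\ m_{t+1}=m}f_t^{\mathrm{row}}f_t^{\mathrm{col}}.
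\end{equation}

\begin{lemma}\label{lem:inner}
Consider finitely many schedules, indexed by $a$, with finite loads $z_m^{(a)}$. If $r_a\ge0$ and $\sum_a r_az_m^{(a)}\le1$ for every $m$, then the sum rate $\sum_a r_a$ is achievable, with equal rates for all destinations.
\end{lemma}

The scheme is a round-by-round variant of those in \cite{Wang12,Gat13,MAT}, and it changes subchannel between rounds as in \cite{Geng}. The new points are the restriction to rectangles of destinations and the resulting product formula \eqref{eq:load}.

\begin{IEEEproof}
First take one schedule and $n$ message packets per destination. The source keeps a pool $(t,S)$ of packets for each $t\ge0$ and each nonempty rectangle $S=S_1\times S_2$. Pool $(0,\{k\})$ is the message of $k$, and the other pools with $t=0$ are empty. For $k\in S$, let $d_t(k,S)$ count the packets in pool $(t,S)$ that $k$ has not received. Round $t+1$ processes every $S$ as follows.

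\begin{enumerate}
\item Form $\max_{k\in S}d_t(k,S)+\lceil\sqrt n\rceil$ uniformly random linear combinations of pool $(t,S)$. Send each once on subchannel $m_{t+1}$.
\item If a packet reaches the set of rows $T'$, place it in pool $(t+1,(S_1\cup T')\times S_2)$. On a column subchannel, enlarge $S_2$ instead.
\end{enumerate}

After $t_0$ rounds, repeat each packet of each pool $(t_0,S)$ on a nontrivial subchannel of the schedule until all of $S$ has it.

Destination $k$ decodes backwards. Suppose it knows all pools $(t+1,S')$ with $k\in S'$. Then it knows every combination sent for a pool $(t,S)$ with $k\in S$. These determine its missing packets in that pool, except with probability at most $q^{-\sqrt n}$. At $t=0$ it obtains its message.

Next we count transmissions. Let $U_t$ and $V_t$ be the unions of the row sets and of the column sets reached in independent uses of $m_1,\dots,m_t$. For $k=(i,j)\in S$ put
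\[
\pi_t(k,S)=\Pr(U_t=S_1\setminus\{i\})\Pr(V_t=S_2\setminus\{j\}).
\]
By symmetry, this has the same value $\pi_t(S)$ for all $k\in S$. We claim that $d_t(k,S)/n\to\pi_t(S)$ in probability. This holds for $t=0$. If it holds for $t$, then $n\pi_t(S)+o(n)$ packets are sent for $S$. A packet that moves from $S$ to $S'$ has been received by all of $S'\setminus S$. Hence only rectangles containing $k$ contribute to $d_{t+1}(k,S')$. By the law of large numbers, $d_{t+1}(k,S')/n$ tends to
\[
\sum_{S\ni k}\pi_t(k,S)\Pr(k\text{ misses the packet and }S\to S'),
\]
which equals $\pi_{t+1}(k,S')$. This proves the claim.

Taking $i=\min S_1$, we have
\begin{align*}
\sum_{S_1\ne\emptyset}\Pr(U_t=S_1\setminus\{\min S_1\})
&=\sum_{i=1}^{L_1}\Pr(U_t\cap[i]=\emptyset)\\
&=L_1f_t^{\mathrm{row}},
\end{align*}
and similarly for columns. So round $t+1$ uses $nKf_t^{\mathrm{row}}f_t^{\mathrm{col}}+o(n)$ slots. The final repetitions use $O(nf_{t_0}^{\mathrm{row}}f_{t_0}^{\mathrm{col}})+o(n)$ slots. Since the loads are finite, this is an arbitrarily small fraction of $n$ for large $t_0$.

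To keep the subchannels busy, give each round a fixed budget slightly above its typical length, and pipeline many independent copies of the scheme. One copy starts in each period, and every active copy performs one round per period. Apart from the first and last $t_0$ periods, a period delivers $nK$ packets and uses subchannel $m$ for $nK(z_m+\eta)$ slots, with $\eta>0$ arbitrarily small. For several schedules, use message sizes proportional to the $r_a$.
\end{IEEEproof}

We will use the following result of \cite{Wang12,Gat13}. The capacity region of one nontrivial symmetric subchannel is given by
\begin{equation}\label{eq:sym}
\sum_{j=1}^K\frac{R_{\pi(j)}}{p(j)}\le1\quad\text{for all permutations }\pi.
\end{equation}
In our model it holds for every $q$. Indeed, Lemma~\ref{lem:outer} is the converse. The constant schedule gives any $b$ destinations rate $1/\sum_{j\le b}p(j)^{-1}$ each. Time sharing among the sets of the $b$ largest rates, $b\in[K]$, then gives \eqref{eq:sym}.

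Destinations with identical outputs can be merged. A nontrivial row subchannel with $L$ rows therefore has sum capacity
\begin{equation}\label{eq:sumcap}
L\Big/\sum_{j=1}^L\frac1{p(j)}.
\end{equation}

These bounds already decide when symmetric subchannels should be coded jointly.

\begin{theorem}\label{thm:sep}
For nontrivial symmetric subchannels, the following are equivalent: (i) $G=1$; (ii) $\Gs=1$; (iii) the profiles $p_1,\dots,p_M$ are proportional.
\end{theorem}

\begin{IEEEproof}
Clearly (i) implies (ii). Suppose (iii) holds, with $p_m=c_mp$ and $c=\sum_mc_m$. By Lemma~\ref{lem:outer}, every $R\in\C$ satisfies $\sum_jR_{\pi(j)}/p(j)\le c$ for all $\pi$. By \eqref{eq:sym}, $(c_m/c)R\in\C_m$, which proves (i).

Now assume (ii), and consider any two subchannels, say $1$ and $2$. By \eqref{eq:sumcap},
\[
a_j=\frac{C_1}{Kp_1(j)},\qquad b_j=\frac{C_2}{Kp_2(j)}
\]
are probability vectors. Schedule $t$ rounds on subchannel $1$ and all later rounds on subchannel $2$. By \eqref{eq:load},
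\[
C_1z_1+C_2z_2=1+\sum_j(1-p_1(j))^t(b_j-a_j).
\]
Run this schedule at a small rate $r>0$, and use the remaining time of each subchannel for separate coding. The sum rate is $\sum_mC_m+r(1-C_1z_1-C_2z_2)$. So (ii) forces
\[
\sum_j(1-p_1(j))^t(b_j-a_j)\ge0\quad\text{for all }t\ge0.
\]
Summing over $t$ gives $\sum_ja_j(b_j-a_j)\ge0$. Exchanging the subchannels gives $\sum_jb_j(a_j-b_j)\ge0$. Adding these gives $\sum_j(a_j-b_j)^2\le0$, so the profiles are proportional.
\end{IEEEproof}

\section{Upper Bounds on the Gain}\label{sec:upper}

To bound $h_m$ from below, we reduce a subchannel to a symmetric one. Let each destination host several \emph{virtual destinations}, and use shared randomness to decide which of them see a packet that the host has received. Any code for the virtual destinations can then be run on the real subchannel. Each host obtains the sum of the rates of its virtual destinations.

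Define the nondecreasing function
\[
\kappa(b)\triangleq\min_{N>b}\frac{H_N}{1-b/N}.
\]
Taking $N=\lceil b\ln b\rceil$ shows that $\kappa(b)\le\ln b+\ln\ln b+O(1)$. The next lemma extends the logarithmic cut-set comparison of \cite{KV} to correlated erasures.

\begin{lemma}\label{lem:cut}
If $|B|\le b$ and $w_k\ge\theta$ for all $k\in B$, then $\theta\,p_m(B)\le\kappa(b)\,h_m(w)$.
\end{lemma}

\begin{IEEEproof}
Assume $p=p_m(B)>0$ and fix $N>b$. Let $y_k$ be the probability that $k$ is the least element of $T_m\cap B$, so $\sum_{k\in B}y_k=p$. Give $k$ exactly $\lfloor Ny_k/p\rfloor$ virtual destinations. Their total number $n$ lies between $N-b$ and $N$. When $k$ is the least element, pass the packet to at most one of its virtual destinations, each with probability $p/(Ny_k)$. The virtual subchannel is symmetric with profile $jp/N$. By \eqref{eq:sumcap}, its sum capacity is $np/(NH_n)\ge(1-b/N)p/H_N$.
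\end{IEEEproof}

\begin{theorem}\label{thm:general}
Every channel with $K$ destinations has
\[
G\le\kappa(K)\le\ln K+\ln\ln K+O(1).
\]
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:cut} to each term of \eqref{eq:weighted}.
\end{IEEEproof}

For the two standard classes of subchannels, the gain is of smaller order.

\begin{theorem}\label{thm:class}
If each subchannel is spatially independent or symmetric, then
\[
G\le(1+o(1))\frac{\ln K}{\ln\ln K},
\]
where the $o(1)$ term depends only on $K$.
\end{theorem}

The idea is to apply \eqref{eq:weighted} to randomly inflated weights. The inflation multiplies the mean weight by about $\ln\ln K$. For subchannels of these two classes, it leaves the bound of about $h_m(w)\ln K$ on each term intact.

\begin{IEEEproof}
Let $K$ be large and $w\ne0$. Put
\[
A=\Bigl\lceil\frac{\ln K}{(\ln\ln K)^2}\Bigr\rceil,\quad
D=\lceil\ln^4K\rceil,\quad
\mu=\frac{A+H_{KA^2}}{1-1/A}.
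\]
Then $\mu=(1+o(1))\ln K$ and $H_A=(1+o(1))\ln\ln K$.

Let $U_1,\dots,U_K$ be independent and uniform on $[A]$, and set $\tilde w_k=Aw_k/U_k$. Then $\E\tilde w=H_Aw$. Let $\Theta$ be the set of possible positive values of the $\tilde w_k$, so $|\Theta|\le KA$. Let $V_\theta=\{k:\tilde w_k\ge\theta\}$. Convexity of $h$ and \eqref{eq:weighted} give
\begin{equation}\label{eq:jensen}
H_A\,h(w)\le\E h(\tilde w)\le\sum_m\E\max_{\theta\in\Theta}\theta\,p_m(V_\theta).
\end{equation}

Fix $m$ and write $p=p_m$. We may assume $h_m(w)>0$, since otherwise the $m$th term is zero. For $\theta\in\Theta$ let $B=\{k:w_k\ge\theta/A\}$ and $x_k=\Pr(k\in V_\theta)$. Then $V_\theta\subseteq B$, and
\[
1/A\le x_k\le w_k/\theta\quad\text{for }k\in B.
\]

First, we show that
\begin{equation}\label{eq:mean}
\theta\,\E p(V_\theta)\le\mu\,h_m(w).
\end{equation}
It suffices to find $R\in\C_m$ with $\sum_{k\in B}x_kR_k\ge\E p(V_\theta)/\mu$. Assume $p(B)>0$.

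Suppose the subchannel is symmetric. Extend its profile by linear interpolation, and let $s=\sum_{k\in B}x_k\ge|B|/A$. Concavity gives $\E p(V_\theta)\le p(s)$ and $p(j)\ge p(s)\min(1,j/s)$. Hence
\[
\sum_{j\le|B|}\frac1{p(j)}\le\frac{|B|+sH_K}{p(s)}\le\frac{s(A+H_K)}{p(s)}.
\]
By \eqref{eq:sym}, equal rates on $B$ achieve $\sum_kx_kR_k\ge p(s)/(A+H_K)$, as required.

Suppose instead that the subchannel is spatially independent. Write $y_k=p(\{k\})$, $\lambda=\sum_{k\in B}y_k$ and $s=\sum_{k\in B}x_ky_k\ge\lambda/A$. Then $\E p(V_\theta)\le\min(1,s)$. Let $N=KA^2$ and $a=\lambda/N$. Give each $k\in B$ exactly $\lfloor y_k/a\rfloor$ virtual destinations, all with independent erasures of probability $e^{-a}$. This can be arranged host by host, because the probability that some virtual destination of $k$ receives is at most $y_k$. There are at most $N$ virtual destinations. By \eqref{eq:sym} and the inequality
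\begin{equation}\label{eq:elem}
\frac1{1-e^{-y}}\le1+\frac1y\qquad(y>0),
\end{equation}
each can have rate $1/(N+H_N/a)=a/(\lambda+H_N)$. Since $Ka=\lambda/A^2\le s/A$, we obtain
\[
\sum_{k\in B}x_kR_k\ge\frac{s-Ka}{\lambda+H_N}\ge\frac{(1-1/A)s}{As+H_N}\ge\frac{\min(1,s)}{\mu}.
\]
This proves \eqref{eq:mean}.

Next, we handle the maximum over $\theta$. Starting from $F=\emptyset$, repeatedly add to $F$ an element of $B$ that increases $p(F)$ by more than $p(B)/D$. This stops with $|F|\le D$. Lemma~\ref{lem:cut} gives
\[
\theta p(F)\le A\kappa(D)h_m(w),\qquad
\theta p(B)\le A\kappa(K)h_m(w).
\]
Put $\beta=A\kappa(K)h_m(w)/D$ and
\[
Z_\theta=\frac\theta\beta\bigl(p(F\cup V_\theta)-p(F)\bigr).
\]
By \eqref{eq:mean}, $\E Z_\theta\le\mu h_m(w)/\beta$.

We use the self-bounding inequality of \cite{BLM}. Let $Z\ge0$ be a function of independent variables, and let $Z^{(k)}$ be a function of all but the $k$th. If $0\le Z-Z^{(k)}\le1$ and $\sum_k(Z-Z^{(k)})\le Z$, then
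\[
\E e^{\sigma Z}\le\exp\bigl((e^\sigma-1)\E Z\bigr)\quad\text{for }\sigma>0.
\]
Here we let $Z^{(k)}$ be the value of $Z_\theta$ after deleting $k$ from $V_\theta$. The decrease is zero unless $k\in V_\theta\setminus F$. In that case it is $\theta/\beta$ times the probability that $T_m\cap(F\cup V_\theta)=\{k\}$. By the choice of $F$, each decrease is at most $\theta p(B)/(D\beta)\le1$. These events are disjoint, and in each of them $T_m$ meets $V_\theta$ and misses $F$. So the decreases sum to at most $Z_\theta$, and the inequality applies. It follows that
\begin{align*}
\E\max_\theta Z_\theta&\le\frac1\sigma\ln\sum_\theta\E e^{\sigma Z_\theta}\\
&\le\frac{\ln(KA)}\sigma+\frac{e^\sigma-1}\sigma\cdot\frac{\mu h_m(w)}\beta.
\end{align*}

Since $\theta p(V_\theta)\le\theta p(F)+\beta Z_\theta$, the $m$th term of \eqref{eq:jensen} is at most $h_m(w)$ times
\[
A\kappa(D)+\frac{A\kappa(K)\ln(KA)}{D\sigma}+\frac{e^\sigma-1}\sigma\mu.
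\]
With $\sigma=1/\ln K$, these three terms are $o(\ln K)$, $o(1)$ and $(1+o(1))\ln K$. Sum over $m$ and divide by $H_A$.
\end{IEEEproof}

\section{Tightness of the Upper Bounds}\label{sec:tight}

In this section we show that both upper bounds have the right leading constant. We then show that two subchannels suffice for a gain of order $\ln K$.

We will use one estimate twice. Suppose $L$ rows are erased independently with probability $e^{-g/L}$ each. Then $p(j)\le gj/L$, so by \eqref{eq:sumcap} the sum capacity is at most $g/H_L$. After $t$ rounds on this subchannel, the row factor in \eqref{eq:load} is $f_0=1$ for $t=0$, and
\begin{equation}\label{eq:ft}
f_t=\frac1L\sum_{j=1}^Le^{-gjt/L}\le\frac1{gt}\quad\text{for }t\ge1.
\end{equation}

\begin{theorem}\label{thm:tight}
(a) There are channels with $K$ destinations and
\[
\Gs\ge\ln K-2\ln\ln K-O(1).
\]
(b) There are channels with $K$ destinations and two symmetric subchannels, one with independent erasures and one with identical erasures, such that
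\[
\Gs\ge(1-o(1))\frac{\ln K}{\ln\ln K}.
\]
With more subchannels, the same bound is attained by channels in which all erasures are independent.
\end{theorem}

\begin{IEEEproof}
(a) Let $g=\lceil\ln^2K\rceil$ and $L=\lfloor K/g\rfloor$, and use only $gL$ destinations. Take one subchannel for every partition of them into $L$ blocks of size $g$. That subchannel delivers each packet to one uniformly random block. By \eqref{eq:sumcap}, $C_m=1/H_L$.

A packet sent on a uniformly random subchannel reaches a uniformly random $g$-subset. This simulates a symmetric subchannel with profile
\[
p(j)\ge1-\Bigl(1-\frac j{gL}\Bigr)^g\ge1-e^{-j/L}.
\]
By \eqref{eq:elem}, its constant schedule has load at most $1+H_K/g$. Run the scheme of Lemma~\ref{lem:inner}, choosing a subchannel independently for every packet. By the law of large numbers, each subchannel carries a fraction $1/M$ of the load. Hence $C([M])\ge M/(1+H_K/g)$, and
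\[
\Gs\ge\frac{H_L}{1+H_K/g}\ge\ln K-2\ln\ln K-O(1).
\]

(b) Let $\tau=\lceil\ln K\rceil$ and $y=1+H_\tau$. Subchannel $1$ has independent erasures of probability $e^{-1/K}$, so $C_1\le1/H_K$. Subchannel $2$ reaches everybody with probability $1/(\tau y)$ and otherwise nobody, so $C_2=1/(\tau y)$. Schedule $\tau$ rounds on subchannel $1$ and all later rounds on subchannel $2$. By \eqref{eq:ft} with $g=1$,
\[
z_1=\sum_{t<\tau}f_t\le y,\qquad z_2=\tau yf_\tau\le y.
\]
So $C(\{1,2\})\ge1/y$, and
\[
\Gs\ge\Bigl(\frac y{H_K}+\frac1\tau\Bigr)^{-1}=(1-o(1))\frac{\ln K}{\ln\ln K}.
\]

For the last claim, take $M_0=\lfloor\tau y\rfloor$ copies of subchannel $1$ and one noiseless subchannel. On each copy, run $\tau$ rounds at rate $1/y$, and finish on the noiseless subchannel. The latter is busy for a fraction $M_0f_\tau/y\le1$ of the time. Joint coding thus achieves $M_0/y$, and separate coding at most $M_0/H_K+1$. The ratio has the same asymptotics.
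\end{IEEEproof}

Now arrange $L^2$ destinations in a square. Subchannel $1$ erases whole rows independently, and subchannel $2$ erases whole columns independently. Each row or column is erased with probability $e^{-g/L}$, where $g>0$.

\begin{theorem}\label{thm:grid}
For this channel,
\[
C_1=C_2\le\frac g{H_L},\qquad C(\{1,2\})\ge\frac2{1+1/g+3/g^2}.
\]
In particular, with $g=\sqrt{\ln L}$ and $L\to\infty$, both $C_1$ and $C_2$ tend to $0$ while $C(\{1,2\})$ tends to $2$. Moreover, for every $K$ some channel with two subchannels has $\Gs\ge\frac19\ln K$.
\end{theorem}

On one subchannel, the number of destinations served by a coded packet grows linearly with the round $t$, and the cost behaves like $\sum1/t$. When rows and columns alternate, it grows quadratically, and the cost behaves like $\sum1/t^2$.

\begin{IEEEproof}
The bound on $C_1$ and $C_2$ was noted above. By \eqref{eq:ft}, the schedule $1,2,1,2,\dots$ has total load
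\begin{align*}
z=z_1+z_2&=\sum_{t\ge0}(f_t^2+f_{t+1}f_t)\\
&\le1+\frac{\pi^2}{6g^2}+\frac1g+\frac1{g^2}\le1+\frac1g+\frac3{g^2}.
\end{align*}
The schedule $2,1,2,1,\dots$ has the two loads exchanged. By Lemma~\ref{lem:inner}, both can be run at rate $1/z$, so $C(\{1,2\})\ge2/z$. Also $C(\{1,2\})\le2$, because the source sends two packets per slot.

For the last claim, take $g=2$ and $L=\lfloor\sqrt K\rfloor$, and let the remaining destinations receive nothing. Then $\Gs\ge\frac29H_L\ge\frac19\ln K$.
\end{IEEEproof}

\section{Sum Capacities of Subsets of Subchannels}\label{sec:games}

We now fix $M$, allow any number of destinations, and describe the whole function $J\mapsto C(J)$. A function $v:2^{[M]}\to\mathbb{R}_+$ with $v(\emptyset)=0$ is a nonnegative \emph{totally balanced game} if, for every $J\subseteq[M]$,
\begin{equation}\label{eq:balanced}
\sum_{I\subseteq J}\lambda_Iv(I)\le v(J)
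\end{equation}
whenever the weights $\lambda_I\ge0$ satisfy $\sum_{I\ni m}\lambda_I\le1$ for all $m$.

\begin{theorem}\label{thm:games}
For every channel, $J\mapsto C(J)$ is a nonnegative totally balanced game. Conversely, for every nonnegative totally balanced game $v$ on $[M]$ and every $\eta>0$, there are a channel with $M$ subchannels and a number $\nu>0$ such that
\[
|\nu\,C(J)-v(J)|\le\eta\quad\text{for all }J\subseteq[M].
\]
\end{theorem}

The plan of the construction follows the direct market of \cite{SS}. Each set $I$ gets an activity that consumes equal amounts of all resources in $I$ and yields $v(I)$. Here the activity is serving one group of destinations. We split the index $j$ in the load formula into ranges, each of which only one subchannel can handle efficiently. Giving the groups very different sizes prevents them from gaining by coding together.

\begin{IEEEproof}
For the first claim, it suffices to treat weights $\lambda_I=b_I/b$ with integers $b_I,b$. For each $I$, take $b_I$ independent copies of a nearly optimal code for the subchannels in $I$, all of the same length. Each subchannel is used by at most $b$ copies. So in $b$ slots all copies can advance by one step and obtain their feedback. This gives \eqref{eq:balanced}.

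\emph{Construction.} Assume $v\not\equiv0$, and let $\nu\to\infty$ with $v$ fixed. Number the pairs $(I,m)$ with $v(I)>0$ and $m\in I$ by $i=0,\dots,E-1$, so that pairs with the same $I$ are consecutive. Let $m(i)$ be the subchannel of pair $i$. For a set $I$ whose pairs are $a,\dots,b$, and for $a\le i\le b$, define
\begin{gather*}
\ell_i=\frac{\nu^{i+1}}{v(I)},\qquad N_i=e^{\ell_i+\dots+\ell_b},\qquad N_i'=N_ie^{-\ell_i},\\
K_I=\lceil\nu^aN_a\rceil,\qquad\gamma_i=\frac{\nu^i}{K_I},\qquad\delta_i=\gamma_iN_i.
\end{gather*}
Thus $N_i'=N_{i+1}$ for $i<b$, $N_b'=1$, and $\ln K_I=O(\nu^{b+1})$. For large $\nu$ we have $1\ge\delta_a\ge\dots\ge\delta_b$ and $\delta_a\ge1/2$.

The set $I$ gets its own group of $K_I$ destinations, which subchannels outside $I$ never reach. In each slot, subchannel $m(i)$ is open to this group with probability $\delta_i$. When it is open, the members suffer independent erasures of probability $e^{-1/N_i}$. Otherwise none of them receives. Different groups are independent. On this group, subchannel $m(i)$ is symmetric with profile $\psi_i(j)=\delta_i(1-e^{-j/N_i})$. Using \eqref{eq:elem}, we have
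\begin{gather}
\tfrac12\gamma_i\min(j,N_i)\le\psi_i(j)\le\gamma_i\min(j,N_i),\label{eq:psi1}\\
\frac1{\psi_i(j)}\le\frac1{\delta_i}+\frac1{\gamma_ij}.\label{eq:psi2}
\end{gather}
We show that $\nu C(J)\to v(J)$ for every $J$.

\emph{Achievability.} Suppose $v(I)>0$, and serve only group $I$. For $i=a,\dots,b$ in turn, schedule $n_i$ rounds on subchannel $m(i)$, where $n_b=\infty$ and
\[
n_i=\Bigl\lceil\frac1{\gamma_iN_i'}\Bigr\rceil\le\frac2{\gamma_iN_i'}\quad\text{for }i<b.
\]
By \eqref{eq:load},
\[
z_{m(i)}\le\frac1{K_I}\sum_{j=1}^{K_I}\rho_i(j)\min\Bigl(n_i,\frac1{\psi_i(j)}\Bigr),
\]
where $\rho_i(j)=\prod_{a\le i'<i}(1-\psi_{i'}(j))^{n_{i'}}\le1$. We split the sum into three parts.

\begin{enumerate}
\item Terms with $j<N_i'$ occur only for $i<b$. They contribute at most $N_i'n_i/K_I\le2$.

\item By \eqref{eq:psi2}, terms with $N_i'\le j\le N_i$ contribute at most $(2+\ell_i)/\nu^i\le\nu/v(I)+2$.

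\item For $j>N_i$ we have $1/\psi_i(j)\le2/\delta_i$. If $i=a$, these terms contribute at most $4$. If $i>a$, then \eqref{eq:psi1} gives $\rho_i(j)\le\exp(-\min(j,N_{i-1})/(2N_i))$. Hence, for large $\nu$,
\[
\sum_j\rho_i(j)\le2N_i+K_I\exp(-e^{\ell_{i-1}}/2)\le3N_i.
\]
The contribution is then at most $6N_i/(\delta_iK_I)\le6$.
\end{enumerate}

Every load is therefore at most $\nu/v(I)+10$. Lemma~\ref{lem:inner} gives $\nu C(I)\ge v(I)-o(1)$. When $v(I)=0$ this is trivial.

\emph{Converse.} Fix $J$. By symmetry and convexity, $C(J)$ is attained with equal rates inside each group. Let $r_I$ be the total rate of group $I$ at such a point.

Number the members of each group from $1$. Call the first $\lfloor N_a\exp(-\nu^{a+1/2})\rfloor$ members its \emph{head}, where $a$ is the first pair of the group. Order the destinations by listing the heads in decreasing order of $a$, and then everybody else. For a pair $i$, let $Q_i$ be the set of members $j$ in the head of its group with $\nu^2N_i'\le j\le N_i$. Since $\ln\nu$ and $\nu^{a+1/2}$ are $o(\ell_i)$,
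\begin{equation}\label{eq:harm}
\sum_{j\in Q_i}\frac1j=(1-o(1))\ell_i.
\end{equation}

Let destination $k$ be member $j\in Q_i$ of a group $I$ with pairs $a,\dots,b$. The set $P_k$ consists of the earlier heads and the first $j$ members of this group. An earlier group has first pair $a'\ge b+1$, and its head is at most a fraction $\exp(-\nu^{a'+1/2})$ of it. By \eqref{eq:psi1}, any given subchannel reaches an earlier head with probability at most
\[
E\nu^E\exp(-\nu^{b+3/2})\le\frac1{\nu K_I}\le\frac{\gamma_ij}\nu
\]
for large $\nu$. Inside group $I$, \eqref{eq:psi1} gives $\psi_i(j)\le\gamma_ij$ and
\begin{align*}
\psi_{i'}(j)&\le\gamma_{i'}j\le\gamma_ij/\nu&&(i'<i),\\
\psi_{i'}(j)&\le\delta_{i+1}=\nu\gamma_iN_i'\le\gamma_ij/\nu&&(i'>i).
\end{align*}
Therefore, for every subchannel $m$,
\[
p_m(P_k)\le\gamma_ij\bigl(\mathbf 1\{m=m(i)\}+2/\nu\bigr).
\]

Apply Lemma~\ref{lem:outer} to the subchannels in $J$, and set $\alpha_{mk}=0$ for $m\notin J$. Since $R_k=r_I/K_I$, we get
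\[
\frac{r_I}{\nu^ij}\le\alpha_{m(i)k}+\frac2\nu\sum_{m'}\alpha_{m'k}.
\]
Fix $m$, and sum over $j\in Q_i$ and over all pairs $i$ with $m(i)=m$. These pairs belong to different groups, so no destination is counted twice. With $\lambda_I=\nu r_I/v(I)$, \eqref{eq:harm} yields
\[
(1-o(1))\sum_{I\ni m}\lambda_I\le\mathbf 1\{m\in J\}+\frac{2M}\nu,
\]
where the sum is over sets with $v(I)>0$. Thus the $\lambda_I$ stay bounded. Each limit point is supported on subsets of $J$ and is admissible in \eqref{eq:balanced}. Hence
\[
\nu C(J)=\sum_I\lambda_Iv(I)\le v(J)+o(1).
\]
Taking $\nu$ large enough for all $2^M$ sets $J$ completes the proof.
\end{IEEEproof}

For example, take $v([M])=1$ and $v(J)=0$ otherwise. We obtain $M$ subchannels such that removing any one destroys all but an arbitrarily small fraction of the sum capacity.

More generally, let $\mathcal A$ be a family of nonempty subsets of $[M]$ that is closed under taking supersets. Let $v(J)$ be the maximum of $\sum_I\lambda_I$ over admissible weights supported on members of $\mathcal A$ inside $J$. Substituting one family of admissible weights into another shows that $v$ satisfies \eqref{eq:balanced}. It is at least $1$ on $\mathcal A$ and zero elsewhere. So the sets in $\mathcal A$ can be made better than all other sets by an arbitrarily large factor. This is an analogue, for memoryless erasure channels with vanishing error, of the zero-error theorem in \cite{AL}.

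\section{Conclusion}\label{sec:conclusion}

With feedback, the largest gain from coding across broadcast erasure subchannels is asymptotic to $\ln K$. For spatially independent or symmetric subchannels it is asymptotic to $\ln K/\ln\ln K$. In that class, the rule of \cite{Geng}, which sends coded retransmissions over a correlated subchannel, attains the largest gain. When $K$ is unrestricted, time sharing is the only constraint on the sum capacities of subsets of subchannels, up to scale and approximation. A practical consequence is that the capacity of a subchannel used alone can greatly understate its value next to others.

Two questions remain open. For fixed $M\ge2$, we have placed the coefficient of $\ln K$ in the largest gain only between $1/9$ and $1$. Also, Theorem~\ref{thm:games} uses a very large number of destinations, and we do not know how many are needed.

\end{document}
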